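# Newton's method for regularly smooth integral equations and the Daugavet property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semilocal convergence of Newton's method for $w$-regularly smooth operators whose derivative varies by compact operators, as it does for integral equations of the second kind. The outcome depends on the geometry of the space. In spaces with the Daugavet property, such as $C[0,1]$ and $L^1[0,1]$, and for moduli with $w(t^2)$ convex, the method converges under one explicit inequality. This inequality is optimal, since beyond it the equation need not have a solution. For $w(s)=cs^p$ with $\frac12\le p<1$, in the case where the derivative may fail to be Lipschitz, it is exactly Vertgeim's existence condition $ca^p\le (p/(1+p))^p$. The same statement is false in Hilbert space, and for $p\le\frac18$ it is false in every infinite-dimensional space. Examples compare the criterion with earlier ones.

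**MSC 2020.** 65J15, 47J25, 45G10, 46B04.

**Keywords.** Newton's method, regularly smooth operator, semilocal convergence, Daugavet property, Hölder condition, integral equation.

## 1. Introduction

Let $X$, $Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. We wish to solve

$$F(x)=0 \tag{1}$$

by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{2}$$

Put $F_0=F'(x_0)^{-1}F$, and let $a>0$ be an upper bound for $\|F_0(x_0)\|$.

If $F_0'$ has Lipschitz constant $c$, then Kantorovich's condition $ca\le\frac12$ is optimal both for the solvability of (1) and for the convergence of (2) [10]. The majorant theorems of [6], [14] extend this result, but they still require a locally Lipschitz derivative. If $F_0'$ is only Hölder continuous, with constant $c$ and exponent $p<1$, the modified Newton method yields a solution under Vertgeim's condition [13]

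$$ca^p\le\Big(\frac p{1+p}\Big)^p. \tag{3}$$

The conditions obtained for (2) itself are more restrictive. The region in between has been called a *terra incognita*; see [2], [3], [5].

Galperin and Waksman [7], [8] introduced *regular smoothness*, which strengthens the requirement that $F_0'$ have modulus of continuity $w$. It asks that $F_0'$ vary more slowly where its norm is larger. Argyros [1] combined it with a centered version, and Tanyhina [12] treated nondifferentiable perturbations. These theorems make no use of the nature of the space.

Regular smoothness, however, involves the number $\|F_0'(x)\|$ itself. For an integral equation of the second kind, $F_0'(x)=I+T$ with $T$ compact, and the relation between $\|I+T\|$ and $T$ is a geometric feature of $X$. We therefore ask: *what does regular smoothness give for integral equations, and does the answer depend on the space?* To our knowledge this has not been considered.

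Let $h\in[0,1]$ be the parameter of regular smoothness (Definition 1), and put

$$k=w^{-1}(1-h),\qquad \omega(t)=w(k+t)-w(k),\qquad R=\omega^{-1}(1),\qquad a^*=\int_0^R(1-\omega(t))\,dt. \tag{4}$$

For regularly smooth $F_0$ with $F_0'(x)-I$ compact, on an infinite-dimensional space and a domain containing the closed ball of radius $aR/a^*$ about $x_0$, we prove the following.

- In every such space, $a\le a^*$ is the exact condition that guarantees a solution (Proposition 4).
- If $X$ has the Daugavet property and $w(t^2)$ is convex, Newton's method converges for all $a\le a^*$ (Theorem 6). This is the main result. It covers $C[0,1]$, $L^1[0,1]$ and $w(s)=cs^p$ with $\frac12\le p\le1$. For these moduli and $h=1$ the criterion is (3), so no *terra incognita* remains.
- For $h=1$ and $w(s)=cs^p$ with $p<1$, the method can cycle with $a<a^*$ in Hilbert space, and in $C(S)$ whenever $S$ has an isolated point (Theorem 8). Thus Theorem 6 cannot follow from a result valid in all Banach spaces.
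- For $h=1$ and $w(s)=s^p$ with $p\le\frac18$, it can cycle with $a<a^*$ in every such space (Example 11). We do not settle the range $\frac18<p<\frac12$.

The role of the space can be explained briefly. In a Daugavet space the derivative can approach a singular operator only if its norm approaches $2$, and regular smoothness then slows it down. In Hilbert space it can become singular while its norm stays equal to $1$.

## 2. Semilocal convergence analysis of Newton's method

From now on $X$ is infinite-dimensional. The modulus $w:[0,\infty)\to[0,\infty)$ is continuous, concave and unbounded, with $w(0)=0$; in particular it is strictly increasing. We write $t^+=\max\{t,0\}$, and $\overline U(x,r)$ for the closed ball.

**Definition 1.** (a) [7] Let $0\le h\le\inf_D\|F_0'\|$. The operator $F_0$ is *$w$-regularly smooth on $D$ with parameter $h$* if, for all $x,y\in D$,

$$w^{-1}\big(H+\|F_0'(x)-F_0'(y)\|\big)-w^{-1}(H)\le\|x-y\|,\qquad H=\min\{\|F_0'(x)\|,\|F_0'(y)\|\}-h. \tag{5}$$

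(b) $F$ is *of compact type* if $F'(x_0)$ is invertible and $F'(x)-F'(x_0)$ is compact for every $x\in D$.

(c) $X$ has the *Daugavet property* if $\|I+T\|=1+\|T\|$ for every compact linear operator $T$ on $X$.

If $K$ is completely continuous and differentiable, and $I-K'(x_0)$ is invertible, then $F(x)=x-K(x)$ is of compact type. The Daugavet property was found for $C[0,1]$ in [4] and for $L^1[0,1]$ in [11]. It holds for $C(S)$ when the compact Hausdorff space $S$ has no isolated points, and for $L^1(\mu)$ when $\mu$ has no atoms [9, Section 2].

In addition to (4), we use the function

$$\Delta(m,s)=\omega(m+s)-\omega(m)\qquad(m,s\ge0),$$

which is increasing in $s$ and non-increasing in $m$. For $0\le t<R$ we put

$$\gamma(t)=1-\omega(t),\qquad f(t)=\int_t^R\gamma(s)\,ds,\qquad \psi(t)=\frac{f(t)}{R-t}.$$

**Lemma 2.** *Let $F$ be of compact type and $h\in[0,1]$. Then $\inf_D\|F_0'\|=1$, so the function*

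$$u(x)=\omega^{-1}\big(\|F_0'(x)\|-1\big)$$

*is defined on $D$, and $u(x_0)=0$. Condition (5) is equivalent to*

$$\|F_0'(x)-F_0'(y)\|\le\Delta\big(\min\{u(x),u(y)\},\|x-y\|\big), \tag{6}$$

*and it implies*

$$|u(x)-u(y)|\le\|x-y\|,\qquad \|F_0'(x)-I\|\le\omega(\|x-x_0\|). \tag{7}$$

*If $X$ has the Daugavet property and $u(x)<R$, then $F_0'(x)$ is invertible and*

$$\|F_0'(x)^{-1}\|\le1/\gamma(u(x)). \tag{8}$$

*Proof.* The compact operator $T=F_0'(x)-I$ is not bounded below, so $\|I+T\|\ge1$. Equality holds at $x_0$.

Let $m=\min\{u(x),u(y)\}$. Then $H=1-h+\omega(m)=w(k+m)$, so (5) and (6) are equivalent. If $m=u(x)$, then (6) gives
$$\omega(u(y))\le\omega(m)+\|F_0'(x)-F_0'(y)\|\le\omega(m+\|x-y\|),$$
which is the first inequality in (7). The second is (6) with $y=x_0$.

In a Daugavet space $\|T\|=\|F_0'(x)\|-1=\omega(u(x))$, and (8) follows from the Banach lemma. □

By (6), $F_0'$ is Lipschitz continuous whenever $h<1$. So $h=1$, for which $\omega=w$, is the only case that admits a non-Lipschitz derivative.

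All our counterexamples come from one construction. Choose $e\in X$ and $\varphi\in X^*$ with $\|e\|=\|\varphi\|=\varphi(e)=1$, and let $Px=\varphi(x)e$. For a continuous $\tau:\mathbb R\to[0,1]$ with $\tau(0)=0$, put $x_0=0$, $D=X$ and

$$F(x)=x-\Big(a+\int_0^{\varphi(x)}\tau\Big)e,\qquad g(t)=t-a-\int_0^t\tau. \tag{9}$$

Then $F'(x)=I-\tau(\varphi(x))P$. Hence $F=F_0$ is of compact type, and $\|F(0)\|=a$. The zeros of $F$ are the points $te$ with $g(t)=0$. Its Newton iterates are $t_ne$, where the $t_n$ are those of $g$, as long as $\tau(t_n)<1$.

**Lemma 3.** *The operator (9) is $w$-regularly smooth with parameter $h$ in each of the following cases:*

(a) *$\tau=\omega\circ\theta$, where $\theta\ge0$ has Lipschitz constant $1$;*

(b) *$\|I-P\|=1$, and $|\tau(t)-\tau(s)|\le\omega(|t-s|)$ for all $s,t$.*

*Proof.* In case (a), the left side of (6) is at most $\Delta(\min\{\theta(\varphi(x)),\theta(\varphi(y))\},\|x-y\|)$. Since $\|F'\|\le1+\tau\circ\varphi$, we have $u\le\theta\circ\varphi$, and (6) follows. In case (b), $F'(x)$ is a convex combination of $I$ and $I-P$. So $u\equiv0$, and (6) holds by the assumption on $\tau$. □

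We first settle solvability, using the classical majorant argument for the modified Newton method [10], [13].

**Proposition 4.** *Let $F$ be of compact type, and let $F_0$ be $w$-regularly smooth on $D$ with parameter $h$. Suppose that*

$$\|F_0(x_0)\|\le a\le a^*,\qquad \overline U(x_0,r)\subseteq D,\quad\text{where } r=aR/a^*. \tag{10}$$

*Then (1) has exactly one solution $x^*$ in $\overline U(x_0,r)$. It satisfies $\|x^*-x_0\|\le t^*$, where $t^*\in(0,R]$ is defined by $\int_0^{t^*}\gamma=a$.*

*For each $a>a^*$ there is a $w$-regularly smooth operator of compact type on $X$, with parameter $h$ and $\|F_0(x_0)\|=a$, that has no zero.*

*Proof.* The function $t\mapsto\int_0^t\gamma$ is concave and strictly increasing on $[0,R]$, so $t^*\le r\le R$. Let $G(x)=x-F_0(x)$. By (7), if $\|y-x_0\|\le s$ and $\|x-y\|\le t-s$ with $t\le r$, then

$$\|G(x)-G(y)\|\le\int_s^t\omega. \tag{11}$$

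Put $y_0=x_0$, $y_{n+1}=G(y_n)$, $s_0=0$ and $s_{n+1}=a+\int_0^{s_n}\omega$. Then $s_n\uparrow t^*$, and (11) gives $\|y_{n+1}-y_n\|\le s_{n+1}-s_n$ by induction. Hence $y_n$ converges to a solution $x^*\in\overline U(x_0,t^*)$.

Let $x$ be any solution with $t=\|x-x_0\|\le r$. By (11), $t\le a+\int_0^t\omega$, so $t\le t^*$. A second induction gives $\|x-y_n\|\le t^*-s_n$. Thus $x=x^*$.

For the last assertion, use Lemma 3(a) with

$$\tau_0(t)=\omega(\min\{t^+,R\}). \tag{12}$$

Then $g\le a^*-a<0$ on $\mathbb R$. □

For Newton's method we need a restriction on the modulus:

$$t\mapsto\omega(t^2)\ \text{ is convex on }[0,\sqrt R\,]. \tag{13}$$

Equivalently, $\sqrt t\,\omega'(t)$ is non-decreasing on $(0,R)$. If $w(t^2)$ is convex, then (13) holds for every $h$, because $\sqrt{t/(k+t)}$ is non-decreasing.

Since $\psi(t)=\int_0^1\gamma(t+\sigma(R-t))\,d\sigma$, the function $\psi$ is convex and decreasing. Under (13),

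$$\tfrac13\gamma(t)\le\psi(t)\le\tfrac12\gamma(t). \tag{14}$$

The upper bound holds because $\gamma$ is convex and vanishes at $R$. For the lower bound, (13) gives $\gamma(s)\ge\gamma(t)(\sqrt R-\sqrt s)/(\sqrt R-\sqrt t)$ for $s\in[t,R]$. Averaging over $s$ yields
$$\psi(t)\ge\gamma(t)\,\frac{\sqrt R+2\sqrt t}{3(\sqrt R+\sqrt t)}\ge\frac{\gamma(t)}3.$$
As $\psi(0)=a^*/R$, the radius in (10) satisfies $2a\le r\le3a$.

The next lemma is the central estimate. Its left side is a bound for the Taylor remainder of the kind introduced in [7, Lemma 2.2], for a step along which $u(\cdot)$ passes from $u$ to $v$. The remainder may be larger when $v$ is small, but the derivative at the new point is then further from being singular. The lemma says that the second effect compensates for the first.

**Lemma 5.** *Assume (13). Let $0\le u<R$, $\delta=f(u)/\gamma(u)$, $z=u+\delta$ and $0\le v\le z$. Put*
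$$m(s)=\min\big\{u,\ \max\{0,\ u-s,\ v-\delta+s\}\big\}.$$
*Then $z<R$ and*

$$\int_0^\delta\Delta(m(s),s)\,ds\le(R-z)\,\psi(v). \tag{15}$$

*Proof.* By (14), $\delta\le(R-u)/2$, so $z<R$. Put $\kappa=z-v\ge0$. The choice of $\delta$ gives

$$\int_0^\delta\Delta(u,s)\,ds=\delta\gamma(u)-f(u)+f(z)=f(z). \tag{16}$$

We have $\psi'(z)=-(\gamma(z)-\psi(z))/(R-z)$. The convexity of $\psi$ and (14) therefore give
$$(R-z)\psi(v)\ge f(z)+\kappa\big(\gamma(z)-\psi(z)\big)\ge f(z)+\tfrac12\kappa\gamma(z).$$
So it suffices to prove that

$$E:=\int_0^\delta\big[\Delta(m(s),s)-\Delta(u,s)\big]ds\le\tfrac12\kappa\gamma(z). \tag{17}$$

If $u=0$, then $E=0$. Assume $u>0$.

*Step 1: a bound linear in $\kappa$.* We have
$$E=\int_0^\delta\int_{m(s)}^u\big[\omega'(t)-\omega'(t+s)\big]\,dt\,ds,$$
with a non-negative integrand. Fix $t\in(0,u)$ and put $j=u-t$. Then $m(s)<t$ exactly when $j<s<\kappa-j$. Only the values $j<\delta$ contribute, and for them $s$ runs over an interval with left end $j$ and length
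$$\lambda=\big(\min\{\delta-j,\ \kappa-2j\}\big)^+.$$
The integral over this interval is $e_t(\lambda)=\lambda\omega'(t)-\omega(u+\lambda)+\omega(u)$. The function $e_t$ is non-negative and convex, and $e_t(0)=0$. Considering the cases $\kappa\ge\delta+j$ and $\kappa\le\delta+j$, we find $\lambda/(\delta-j)\le\kappa/(\delta+j)$. Hence
$$e_t(\lambda)\le\frac{\kappa}{\delta+j}\,e_t(\delta-j).$$
Since $\delta+j=z-t$, we obtain $E\le\kappa B$, where
$$B=\int_{(u-\delta)^+}^u\frac{(t+\delta-u)\,\omega'(t)-\omega(t+\delta)+\omega(u)}{z-t}\,dt.$$
It remains to show that $2B\le\gamma(z)$.

*Step 2: an upper bound for $B$.* Let $\beta=2\sqrt u\,\omega'(u+)>0$. By (13), almost everywhere,

$$\omega'(t)\le\frac\beta{2\sqrt t}\ \text{ on }(0,u),\qquad \omega'(t)\ge\frac\beta{2\sqrt t}\ \text{ on }(u,R). \tag{18}$$

In the integral defining $B$ we have $t\le u\le t+\delta\le z$. So $B$ does not decrease when $\omega(t)$ is replaced by $\beta\sqrt t$. Put $y=\sqrt{u/z}\in(0,1)$, so that $\delta=z(1-y^2)$, and substitute $t=z\xi^2$. With $\xi_0=\sqrt{(2y^2-1)^+}$, this gives
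$$B\le\beta\sqrt z\int_{\xi_0}^y\frac{1-2y^2+\xi^2+2\xi y-2\xi\sqrt{\xi^2+1-y^2}}{1-\xi^2}\,d\xi.$$

By the Cauchy–Schwarz inequality, $\sqrt{\xi^2+1-y^2}\ge\xi y+1-y^2$. The numerator is therefore at most $(1-\xi)\big(1-2y^2+(2y-1)\xi\big)$, and the integrand is at most
$$\frac{1-2y^2+(2y-1)\xi}{1+\xi}=\frac1{1+y}\Big[1-y+2(1-y-y^2)\frac{y-\xi}{1+\xi}\Big].$$
Replace $1-y-y^2$ by $b=(1-y-y^2)^+$, use $1/(1+\xi)\le1-\xi/2$, and integrate over all of $[0,y]$. We get
$$B\le\frac{\beta\sqrt z}{1+y}\Big[y(1-y)+\frac{by^2(6-y)}6\Big].$$

If $b>0$, then $b+y^2=1-y$, so $by^2\le(1-y)^2/4$. In that case also $y<\frac23$, so $6-y\le4(2-y)$. Thus $by^2(6-y)\le(1-y)^2(2-y)$, and this is trivially true if $b=0$. Since $6y+(1-y)(2-y)=(1+y)(2+y)$, we arrive at

$$2B\le\beta\sqrt z\,\eta,\qquad\eta=\frac{(1-y)(2+y)}3. \tag{19}$$

*Step 3: a lower bound for $\gamma(z)$.* Write $\gamma(z)=\beta\sqrt z\,\zeta$. By (16) and (18),
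$$f(z)\ge\beta\int_u^z(\sqrt t-\sqrt u)\,dt=\beta z^{3/2}(1-y)\,\eta.$$
By the definition of $f$ and (18),
$$f(z)\le\int_z^\infty\big(\gamma(z)-\beta(\sqrt t-\sqrt z)\big)^+dt=\beta z^{3/2}\zeta^2\Big(1+\frac\zeta3\Big).$$
Put $V=1-y$. Then $\eta=V(1-V/3)\le V$, so $\eta(1+\eta/3)\le V(1-V^2/9)\le V$. Consequently
$$\eta^2(1+\eta/3)\le V\eta\le\zeta^2(1+\zeta/3),$$
and $\eta\le\zeta$. With (19) this gives $2B\le\gamma(z)$, which proves (17). □

We are ready for the main result. In the spirit of [6], the proof exhibits a set that the Newton map leaves invariant. Here that set is described through $\|F_0'(x)\|$ instead of $\|x-x_0\|$.

**Theorem 6.** *Let $X$ have the Daugavet property. Let $F$ be of compact type, and let $F_0$ be $w$-regularly smooth on $D$ with parameter $h$. Assume (10) and (13).*

*Then the sequence (2) is well defined, stays in $\overline U(x_0,r)$, and converges to the unique solution $x^*$ of (1) in that ball. For all $n\ge0$ we have $u(x_n)<R$, and the numbers $\varepsilon_n=\|F_0(x_n)\|/\psi(u(x_n))$ satisfy*

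$$\|x_{n+1}-x_n\|\le\varepsilon_n-\varepsilon_{n+1}, \tag{20}$$

$$\|x_n-x^*\|\le\varepsilon_n\le\min\Big\{\Big(\frac23\Big)^nr,\ \frac{3\|F_0(x_n)\|}{2-\|F_0'(x_n)\|}\Big\}. \tag{21}$$

*If $a<a^*$, the convergence is superlinear. It is then quadratic, except possibly when $h=1$ and $F'(x^*)=F'(x_0)$.*

*Proof.* We show by induction that $x_n$ is defined and that

$$u(x_n)<R,\qquad\varepsilon_n\le R-u(x_n),\qquad\|x_n-x_0\|+\varepsilon_n\le r. \tag{22}$$

For $n=0$ this follows from $u(x_0)=0$ and $\varepsilon_0\le aR/a^*=r\le R$.

Assume (22) for some $n$. Put $u=u(x_n)$, and let $\delta$, $z$ be as in Lemma 5. Write $\varepsilon_n=q(R-u)$ with $0\le q\le1$, so that $\|F_0(x_n)\|=qf(u)$. By (8), the step $d=x_{n+1}-x_n$ exists, and
$$\|d\|\le q\delta\le\varepsilon_n.$$
Hence $x_{n+1}\in\overline U(x_0,r)$. By (7), $v:=u(x_{n+1})\le z<R$.

For $0\le s\le\delta$, the point $x(s)=x_n+(s/\delta)d$ lies within $s$ of $x_n$ and within $\delta-s$ of $x_{n+1}$. By (7),
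$$u(x(s))\ge\max\{0,\ u-s,\ v-\delta+s\}.$$
So (6) gives $\|F_0'(x(s))-F_0'(x_n)\|\le\Delta(m(s),s)$. Since
$$F_0(x_{n+1})=\frac1\delta\int_0^\delta\big[F_0'(x(s))-F_0'(x_n)\big]d\;ds,$$
Lemma 5 yields $\|F_0(x_{n+1})\|\le q(R-z)\psi(v)$. That is,

$$\varepsilon_{n+1}\le q(R-z)=\varepsilon_n-q\delta. \tag{23}$$

This proves (20). Since $q(R-z)\le R-v$, it also proves (22) for $n+1$.

By (14), $\delta\ge(R-u)/3$, so (23) gives $\varepsilon_{n+1}\le\frac23\varepsilon_n$. By (20), $x_n$ converges to a point of $\overline U(x_0,r)$ within $\varepsilon_n$ of $x_n$. Since $\|F_0(x_n)\|\le\varepsilon_n/2$, this point is the solution $x^*$ of Proposition 4. The last bound in (21) follows from (14) and the identity $\gamma(u(x))=2-\|F_0'(x)\|$.

Now let $a<a^*$. Then $u^*:=u(x^*)\le t^*<R$. Put $\rho_n=\|x_n-x^*\|$. The identity
$$x_{n+1}-x^*=F_0'(x_n)^{-1}\int_0^1\big[F_0'(x_n)-F_0'(x^*+\sigma(x_n-x^*))\big](x_n-x^*)\,d\sigma,$$
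together with (6)–(8), gives
$$\rho_{n+1}\le\frac{\rho_n\,\Delta\big((u^*-\rho_n)^+,\rho_n\big)}{\gamma(u(x_n))}.$$
The denominator tends to $\gamma(u^*)>0$, and the factor $\Delta$ tends to zero. If $k+u^*>0$, this factor is $O(\rho_n)$, because $w$ is Lipschitz continuous away from the origin. Finally, $k+u^*=0$ means that $h=1$ and $\|F_0'(x^*)\|=1$. By the Daugavet property the latter forces $F_0'(x^*)=I$. □

**Remark 7.** (a) By Proposition 4, no criterion based on $w$, $h$ and $a$ can improve on $a\le a^*$ in the setting of Theorem 6. For $a=a^*$ the radius $r=R$ is also optimal, since the operator given by (9) and (12) has no zero of norm less than $R$.

(b) A center modulus, as in [1], is additional information and can be exploited. Suppose that (5) holds for $x=x_0$ with $w_0$ in place of $w$, and define $\omega_0$ from $w_0$ as in (4). If $x_1\in D$, then
$$\|F_0(x_1)\|\le\int_0^a\omega_0,\qquad u(x_1)\le u_1:=\omega^{-1}(\omega_0(a)).$$
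Starting the induction at $x_1$, we find that (2) still converges to a solution if the conditions $a\le a^*$ and $\overline U(x_0,r)\subseteq D$ are replaced by
$$u_1<R,\qquad\int_0^a\omega_0\le f(u_1),\qquad\overline U(x_0,a+R-u_1)\subseteq D.$$
We do not claim that this two-modulus criterion is optimal.

The next theorem shows that the assumption on the space cannot be dropped.

**Theorem 8.** *Suppose that $X$ has a rank-one projection $P$ with $\|P\|=\|I-P\|=1$, and that $\omega'(0+)>7\omega'(R-)$, where $\omega'(0+)=\infty$ is allowed. Then there are $a<a^*$ and a $w$-regularly smooth operator of compact type on $X$, with parameter $h$ and $\|F_0(x_0)\|=a$, whose Newton iterates enter a cycle of length two.*

*Proof.* Write $P=\varphi(\cdot)e$ as in (9). Let $g_0$ be the function in (9) that corresponds to $\tau_0$ from (12), and let $t_0=0,t_1,\dots$ be its Newton iterates. Put
$$\ell=\omega'(R-)>0,\qquad d_n=t_{n+1}-t_n,\qquad\Lambda_n=\frac{4\big(d_n\gamma(t_{n+1})-g_0(t_{n+1})\big)}{d_n^2}.$$

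First take $a=a^*$. Then $g_0=-f$ on $[0,R)$, and $t_n\uparrow R$. As $t\uparrow R$, we have $\gamma(t)\sim\ell(R-t)$ and $f(t)\sim\ell(R-t)^2/2$. Hence $d_n\sim R-t_{n+1}$ and $\Lambda_n\to6\ell$.

Choose $M>\ell$ with $M+6\ell<\omega'(0+)$. Choose $\bar t\in(R/2,R)$ such that $\tau_0$ has Lipschitz constant $M$ on $[\bar t,\infty)$. For some large $n$, writing $\Lambda=\Lambda_n$, we have

$$\bar t<t_n<t_{n+1}<R,\qquad\Lambda>0,\qquad(M+\Lambda)(R-t_n)<\omega(R-t_n). \tag{24}$$

The numbers $t_1<\dots<t_{n+1}$ depend continuously on $a$, so (24) persists for some $a<a^*$. Fix such an $a$, and put
$$\chi(t)=\operatorname{dist}\big(t,\mathbb R\setminus(t_n,t_{n+1})\big),\qquad\tau=\tau_0-\Lambda\chi.$$
By (24) and concavity, $(M+\Lambda)s\le\omega(s)$ for $0\le s\le R-t_n$. In particular $\Lambda\chi\le\omega(R-t_n)\le\omega(t_n)$, so $0\le\tau\le1$.

We verify Lemma 3(b). Since $\tau$ is constant on $[R,\infty)$, we may assume $s<t\le R$. If $s\ge t_n$, then $|\tau(t)-\tau(s)|\le(M+\Lambda)(t-s)\le\omega(t-s)$. If $s<t_n$, then $\tau(t)-\tau(s)$ is the difference of $\tau_0(t)-\tau_0(s)$ and $\Lambda\chi(t)$. Both of these lie in $[0,\omega(t-s)]$.

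The function $g$ that corresponds to $\tau$ agrees with $g_0$ on $(-\infty,t_n]$, so its iterates begin with $t_0,\dots,t_{n+1}$. Moreover,
$$g(t_{n+1})=g_0(t_{n+1})+\tfrac14\Lambda d_n^2=d_n\gamma(t_{n+1}),\qquad g'(t_{n+1})=\gamma(t_{n+1}).$$
The next iterate is therefore $t_n$. □

Such projections exist in Hilbert spaces, in $\ell^q$ and in $c_0$. If $s_0$ is an isolated point of $S$, then $Px=x(s_0)\mathbf 1_{\{s_0\}}$ is one in $C(S)$. Theorems 6 and 8 now give a characterization.

**Corollary 9.** *Let $S$ be an infinite compact Hausdorff space, $h=1$, and $w(s)=cs^p$ with $\frac12\le p<1$. The following are equivalent:*

(i) *Newton's method converges for every $w$-regularly smooth operator of compact type on $C(S)$, with parameter $h$, that satisfies (3);*

(ii) *$S$ has no isolated points.*

We close with three examples.

**Example 10.** Let $w(s)=\sqrt s$, and let $X$ have the Daugavet property.

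For $h=0$ we have $\omega(t)=\sqrt{1+t}-1$ and $R=3$, so Theorem 6 allows $a\le\frac43$. Kantorovich's theorem, with the Lipschitz constant $\omega'(0)=\frac12$, allows $a\le1$. A theorem that covers all regularly smooth operators with these data cannot allow $a>\frac23$. Indeed, the real function $-a+\int_0^t\sqrt{(1-s)^+}\,ds$ satisfies (5) and has no zero for $a>\frac23$.

For $h=1$, Theorem 6 allows $a\le\frac13$. The majorizing sequence of [1], [7] becomes

$$t_0=0,\quad t_1=a,\quad t_{n+1}=t_n+\frac1{1-w_0(t_n)}\int_0^{t_n-t_{n-1}}w. \tag{25}$$

This is also the usual majorizing sequence for a Hölder derivative. For $w_0=w$ and $a=\frac14$, the terms $t_1,\dots,t_6$ are approximately
$$0.2500,\quad0.4167,\quad0.5446,\quad0.6611,\quad0.8028,\quad1.1449.$$
The requirement $w_0(t_n)<1$ thus fails for $a=\frac14$, and by monotonicity for all larger $a$.

**Example 11.** Condition (13) cannot be omitted from Theorem 6. Let $X$ be any infinite-dimensional Banach space, $h=1$, and $w(s)=s^p$ with $0<p\le\frac18$. Put
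$$a=\Big(\frac34\Big)^{1/p},\qquad d=\frac{3a}{1+p}\ge2a,\qquad\theta(t)=\big(a-\operatorname{dist}(t,\{a,a+d\})\big)^+.$$
Since $(1+1/p)^p\le9^{1/8}<\frac43$, we have $a<p/(1+p)=a^*$.

Use Lemma 3(a) with $\tau=\theta^p$. Then $\int_0^a\tau=d/4$ and $\int_a^{a+d}\tau=d/2$, so
$$g(a)=-\frac d4,\qquad g(a+d)=\frac d4,\qquad g'(a)=g'(a+d)=\frac14.$$
The Newton iterates of $g$ are $0,\ a,\ a+d,\ a,\ a+d,\dots$

**Example 12.** Let $X=Y=C[0,1]$, $y\in X$ and $\mu>0$. Put
$$\varphi(x)=\int_0^1x(t)\,dt,\qquad(Ax)(s)=\int_0^1\frac s{s+t}\,x(t)\,dt.$$
The operator $A$ is compact and $\|A\|=\ln2$; its kernel is the radiative transfer kernel used in [1, Example 10]. Consider

$$F(x)=x-y-\big(\varphi(x)^+\big)^{3/2}\Big(\frac23+\mu Ax\Big)=0 \tag{26}$$

on the open unit ball, with $x_0=0$. With $\sigma=(\varphi(x)^+)^{1/2}<1$,
$$F'(x)v=v-\sigma\varphi(v)\Big(1+\frac32\mu Ax\Big)-\sigma^3\mu Av.$$
So $F=F_0$ is of compact type. Its derivative is not locally Lipschitz at any point of the hyperplane $\varphi=0$.

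Put $\nu=\mu\ln2$, $c=1+9\nu$, $w(s)=c\sqrt s$ and $h=1$. Then $\|F'(x)-I\|\le c\sigma$, so $u(x)\le\sigma^2$. Let $\tilde x$ be a second point, with $\tilde\sigma\ge\sigma$. Put $d=\|x-\tilde x\|<2$ and $\vartheta=\sqrt{\sigma^2+d}-\sigma$. Then $\tilde\sigma-\sigma\le\vartheta$ and $d\le3\vartheta$, whence
$$\|F'(x)-F'(\tilde x)\|\le(\tilde\sigma-\sigma)\Big(1+\frac32\nu+3\nu\Big)+\frac32\nu\sigma d\le c\vartheta=\Delta(\sigma^2,d).$$
Thus (6) holds. By Theorem 6, Newton's method for (26) converges whenever $\|y\|\le1/(3c^2)$. For $\mu=0.01$ this covers every $y$ with $\|y\|\le0.295$.

On the other hand, $\|F'(x)-I\|\ge\sqrt t$ for the constant function $x=t\in(0,1)$. So all admissible moduli $w$, $w_0$ are at least $\sqrt t$ on $(0,1)$. By Example 10, the sequence (25) breaks down as soon as $\|y\|\ge0.25$, however these moduli are chosen.
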